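# Routing Hybrid Vehicles under Adversarial Diversions: Undecidability and a Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A plug-in hybrid electric vehicle (PHEV) can divide any stretch of road between gasoline and electricity. We study its minimum cost path problem on directed networks in which an adversary selects the exit at certain nodes. If some stations are free of charge, it is undecidable whether the destination can be guaranteed within a given budget. If all prices and lengths are positive, the problem is decidable but EXPTIME-hard. We then ignore cost and ask only whether arrival can be guaranteed. This question is polynomially solvable for one energy source, coNP-complete for two, and undecidable for three. All results hold for constant consumption rates, and the undecidability results use the arbitrary divisibility of energy. For arrival with two sources we give an exact pseudo-polynomial algorithm, and a polynomial one when every battery station also sells gasoline.

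*Keywords:* plug-in hybrid electric vehicles, minimum cost path, robust routing, consumption games, undecidability, dynamic programming

## 1. Introduction

The driver of a PHEV decides where to go, what to buy, and which source to use on each mile. The last decision depends on the road ahead, since the source to be preserved is the one that will be harder to replace. When closures or traffic control can divert the vehicle, this decision has to be made before the route is known. A driver with range anxiety then needs a plan that works for every possible diversion. We ask whether such a plan can be computed.

Without diversions, the minimum cost path problem for one source is polynomially solvable (Khuller et al. 2007; see Dorfman et al. 2024 for electric cars). Arslan, Yıldız and Karaşan (2015) formulated the problem for PHEVs with refueling and battery switching stations, and showed that the second source makes it NP-hard. They handle repeated visits by duplicating nodes, and continuous energy levels by discretization. Approximation schemes and pseudo-polynomial algorithms are known for related hybrid models (Schwan and Strehler 2016, Nejad et al. 2017, Chau et al. 2017). In these path problems the driver controls the whole route.

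Adversarial route choice has been studied in consumption games (Brázdil et al. 2012) and multiweighted energy games (Fahrenberg et al. 2011). Blahoudek et al. (2020) give polynomial algorithms for a stochastic model with one reloadable resource. In these models each arc prescribes an integer change of each resource, so bounded tanks give a finite state space and decidability is immediate. A hybrid differs in that the arc prescribes only the total consumption. To our knowledge, games with such interchangeable resources have not been classified.

We keep the vehicle and stations of Arslan et al. and add diversions. There are four contributions:

- The minimum cost problem for a PHEV is undecidable when zero prices are allowed, as at the prepaid depots of a fleet (Theorem 1). With positive prices and lengths it is decidable but EXPTIME-hard (Theorem 2).
- With three sources, the possibility of guaranteed arrival is already undecidable (Theorem 3).
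- With two sources, guaranteed arrival is coNP-complete (Theorem 4).
- The latter problem has an exact pseudo-polynomial algorithm. It is polynomial when every battery station also sells gasoline, which includes the case of one source (Theorem 5).

Storing counters as prime exponents and letting an opponent audit the simulation are techniques from weighted timed games (Brihaye et al. 2005, Bouyer et al. 2006). The use of a third prime, with the encoding carried by the accumulated cost, is close to Guilmant et al. (2025). Timed games can impose upper bounds and equalities on their clocks. A road network cannot do this, because additional fuel or money never hurts. Our main task is to obtain exact arithmetic despite this monotonicity.

## 2. Minimum Cost Path Problem with Diversions (MCPP-D)

Consumption rates are constant, so we measure usable energy in miles.

**Definition 1.** *A vehicle with $k$ sources is a vector of ranges $(C_1,\dots,C_k)$. Its levels form a real vector $x\in X=\prod_i[0,C_i]$, and $|x|=\sum_i x_i$. For a PHEV, source 1 is gasoline and source 2 is the battery.*

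**Definition 2.** *A network is a finite directed graph $(N,A)$ with lengths $d_a\ge0$, an origin $s$ and a destination $t$. Each node sells a possibly empty set of sources at nonnegative prices per mile. Each node other than $t$ has an outgoing arc and is either ordinary or a diversion node.*

On arrival at a node $v\ne t$, three things happen in order.

1. The driver makes purchases. Gasoline can be bought in any amount that fits. A battery is either kept or switched for a full one, and the net charge is billed.
2. An outgoing arc $a$ is selected, by the driver at an ordinary node and by the adversary at a diversion node.
3. Knowing $a$, the driver passes from the current levels $x$ to any $x'$ with $0\le x'\le x$ and $|x'|=|x|-d_a$. If $|x|<d_a$, the vehicle is stranded.

**Definition 3.** *The MCPP-D is the following problem.*

INSTANCE: A PHEV, a network, initial levels $x^0$ and a budget.

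QUESTION: Does the driver have a strategy under which every trip reaches $t$ without exceeding the budget?

**Definition 4.** *The arrival problem AP-$k$ is the same question for $k$ sources when cost is ignored and every station fills the tanks that it serves.*

Data are integers in binary. Our constructions use rationals, which can be scaled to integers.

A *state* consists of the levels and, in the MCPP-D, the remaining budget. Let $W_n(v)$ be the set of states on arrival at $v$ from which the driver can force success within $n$ arcs. Put $W(v)=\bigcup_n W_n(v)$.

**Proposition 1.** *The answer is YES if and only if the initial state is in $W(s)$. Each $W_n(v)$ is upward closed, and membership of a rational state in it is decidable.*

*Proof.* The trips allowed by a strategy form a finitely branching tree. If every trip ends, the tree is finite by König's lemma. A driver with more resources can copy the arcs and consumption of a driver with fewer, buying only what is needed to keep up. Finally, $W_n(v)$ is defined by a first-order formula of linear real arithmetic. □

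In particular, we may assume that a source offered for free is always filled. At such a node, $W_n(v)$ does not depend on the arrival level of that source.

### 2.1. Undecidability

A two-counter machine has instructions that increment a counter, branch on whether a counter is zero and decrement it if it is not, or halt. Halting from zero counters is undecidable. There is also a fixed machine whose halting is undecidable as a function of the initial counters (Minsky 1967).

We use an intermediate game. A *register program* has a parameter $y_0>0$, one real register $y$, and finitely many lines of the following kinds:

- multiply $y$ by a given $r$ and go to a given line;
- the driver chooses the next line from a list;
- the adversary chooses the next line from a list;
- *check*: stop, and the driver wins if $y=y_0$;
- *accept*: the driver wins.

The driver loses infinite runs.

**Lemma 1.** *From a two-counter machine one can construct a register program with factors in*
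$$R=\{\tfrac12,\tfrac13,\tfrac25,\tfrac35,-1,2,3,5\}$$
*such that, for every $y_0>0$, the driver wins from $y=-y_0\,2^{-n_1}3^{-n_2}$ if and only if the machine halts from counters $(n_1,n_2)$. In that case the driver can win with $y$ never decreasing and $|y|\le y_0$. Check lines are reached only with $y>0$.*

*Proof.* For a set $P$ of primes, the routine Audit$(P)$ multiplies by $-1$. It then lets the driver multiply repeatedly by members of $P$ before going to a check. Entered with $y<0$, it can be won exactly when $y_0/|y|$ is a product of members of $P$, possibly empty.

We maintain $y=-y_0\,2^{-n_1}3^{-n_2}5^{-n_3}$, where $n_3$ counts decrements. Incrementing the first counter multiplies by $1/2$. At a branch on that counter, the driver declares it zero or positive.

- After "zero", the adversary either continues the simulation or calls Audit$(\{3,5\})$.
- After "positive", the register is multiplied by $2/5$. The adversary then either continues or calls Audit$(\{2,3,5\})$.

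In both cases the audit can be won exactly when the declaration is true. The second counter is handled with 2 and 3 interchanged, and halting leads to accept. Thus a winning driver simulates the machine faithfully, and a faithful simulation wins exactly when the machine halts. The remaining assertions follow from the factors used. □

We realize a program by giving each line *register nodes*, at which certain states are said to *hold* $y$. Say that a line is *settled at $y$ by $W_n$* in the following cases:

- for a multiplication, a state holding $ry$ at the next line is in $W_n$;
- for a choice, a state holding $y$ is in $W_n$ at some listed line (driver) or at every listed line (adversary);
- for a check, $y=y_0$;
- for accept, always.

The same terminology applies to $W$. We need two properties.

**(R1)** If a state holding $y$ is in $W_n$, then its line is settled at $y$ by $W_{n-1}$.

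**(R2)** Suppose $|y|\le y_0$, and $ry\ge y$ if the line is a multiplication. If the line is settled at $y$ by $W$, then the states holding $y$ are in $W$.

By (R1) and induction on $n$, a win in the network gives a win in the program. By (R2), the finite strategy tree from Lemma 1 gives a win in the network. Hence the network instance is a YES instance exactly when the machine halts.

**Theorem 1.** *The MCPP-D with nonnegative prices is undecidable. This holds with $C_1=C_2$, positive lengths, and all numerical data bounded by an absolute constant. There is also a fixed vehicle and network for which the problem is undecidable given rational initial levels and budget.*

*Proof.* Take $C_1=C_2=1$. A large constant $M$ and a small constant $y_0$ are fixed below. Each line has one register node, where battery switching is free. A state there holds $y$ if its gasoline level is $\frac12+y$ and its remaining budget is $M-y$.

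*Tests.* Consider a node with a designated *base* $b=(b_1,b_2)$. Write the levels on departure as $(b_1+u_1,\,b_2+u_2)$ and the budget as $M+u_3$. We call $u$ the *deviation*.

For $\lambda_1,\lambda_2\ge0$, the *test* $\lambda$ is a path from this node to $t$ with arcs of lengths $\frac18$, $2$ and $1$. Its first inner node sells both sources at prices $\lambda_1,\lambda_2$. Its second sells gasoline at price
$$M-\lambda_1(1-b_1)-\lambda_2(1-b_2)-\tfrac18\min(\lambda_1,\lambda_2).$$
The vehicle must leave the first inner node with both tanks full. It reaches the second one empty and must buy one mile of gasoline. The total payment is therefore at least $M-\lambda_1u_1-\lambda_2u_2$. This bound is attained if both initial levels are at least $\frac18$. So the inequality
$$\lambda_1u_1+\lambda_2u_2+u_3\ge0 \tag{1}$$
is always necessary for passing the test, and it is sufficient when both levels are at least $\frac18$.

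*Multiplication by $r\in R$.* Choose a rational $\pi>0$ with $\pi<1$ if $r>0$ and $\pi>1$ if $r<0$. Take it so close to 1 that $h=1-(1-r)/\pi$ has the sign of $r$. Put $\rho=r/h$. Then
$$\pi(1-h)+\rho h=1,\qquad \rho-\pi=(1-\pi)/h>0. \tag{2}$$
The only road from the register node passes through the following nodes in order.

| Node | Length of entering arc | Sells | Base | Intended deviation |
|---|---|---|---|---|
| $v_1$ | $5/8$ | nothing | $(3/8,\,1/2)$ | $y(1-h,\ h,\ -1)$ |
| $v_2$ | $1/8$ | gasoline at price $\pi$ | $(1/4,\,1/2)$ | $y(0,\ h,\ -r)$ |
| $v_3$ | $1/8$ | free gasoline | $(1,\,1/2)$ | $y(0,\ h,\ -r)$ |
| $v_4$ | $3/4$ | nothing | $(1/2,\,1/4)$ | $y(r,\ h-r,\ -r)$ |

An arc of length $\frac18$ leads from $v_4$ to the next register node. The nodes $v_1,v_2,v_4$ are diversion nodes, each with two tests as additional exits:
$$v_1:\ (1,1)\pm\varepsilon(-h,\,1-h),\qquad v_2:\ (0,\rho)\text{ and }(2\pi,\rho),\qquad v_4:\ (\rho,\rho)\pm\varepsilon(r-h,\,r).$$
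Here $\varepsilon>0$ is a rational small enough to keep these prices nonnegative. Each intended deviation satisfies (1) with equality for both tests at its node.

To prove (R1), follow a winning strategy from a state holding $y$. At $v_1$, the total energy and the budget are determined. The deviation therefore differs from the intended one by $\eta(-1,1,0)$ for some $\eta$. The two tests give $\pm\varepsilon\eta\ge0$, so $\eta=0$.

Suppose the driver next uses $\eta\ge0$ battery miles and buys $\beta$ miles of gasoline at $v_2$. The deviation becomes
$$u=\big((1-h)y+\eta+\beta,\ \ hy-\eta,\ \ -y-\pi\beta\big).$$
By (2), the average of the two test inequalities is
$$0\le \pi u_1+\rho u_2+u_3=(\pi-\rho)\eta .$$
Thus $\eta=0$ and both inequalities are tight. Their difference gives $u_1=0$. Hence $\beta=(r-1)y/\pi$, and $u$ is the intended deviation.

On departure from $v_3$, the state is at most the intended one. By Proposition 1 we may replace it by the intended one. At $v_4$, the deviation again differs from the intended one by some $\eta(-1,1,0)$. The tests give $\pm\varepsilon h\eta\ge0$, so $\eta=0$. One more use of upward closure shows that a state holding $ry$ wins at the next register node, with fewer arcs.

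For (R2), follow the intended deviations. The purchase $\beta$ is nonnegative because $ry\ge y$. The arcs into $v_2$ and $v_3$ are driven on gasoline, and the arc to the next register node on the battery. On the arcs into $v_1$ and $v_4$, both levels strictly decrease when $y=0$. All bases are at least $\frac14$. So all moves are feasible and all tests are passed when $|y|$ is small enough.

*Other lines.* A choice uses arcs of length $\frac12$ between register nodes, driven on the battery. Accept is an arc of length 1 to $t$. A check is a diversion node with two exits. One is an arc of length $\frac32+y_0$ to $t$, which requires $y\ge y_0$. The other is a test with $\lambda=(0,0)$ whose second price is changed to $M-y_0$, which requires $y\le y_0$. Properties (R1) and (R2) are immediate for these lines.

There are only eight multiplication gadgets. Choose $M\ge1$ so that all their prices are nonnegative, and then a rational $y_0$ small enough for (R2). Neither choice depends on the machine. The two forms of the halting problem give the two assertions. □

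### 2.2. Positive Prices

A *countdown game* has finitely many positions, transitions $(\sigma,\omega,\sigma')$ with positive integer weights $\omega$, an initial position and an initial count $c$. In each round the first player announces a weight that occurs at the current position and does not exceed the count. The second player picks a transition of that weight, and the count decreases by it. The first player wins if the count reaches zero. With numbers in binary, deciding the winner is EXPTIME-complete (Jurdziński et al. 2008).

**Theorem 2.** *With positive prices and lengths, the MCPP-D is decidable and EXPTIME-hard.*

*Proof.* Prices and lengths are now at least 1. The number of arcs on a trip within budget is therefore at most $|x^0|$ plus the budget, and Proposition 1 gives decidability.

Given a countdown game, let both ranges equal an integer $C$ larger than $c$ and all weights. For each position $\sigma$ and weight $\omega$, create an ordinary node $(\sigma,\omega)$ selling gasoline at price $\omega$. The origin is one more such node for the initial position, without a station. For each weight $\omega$ available at $\sigma$, create a diversion node $[\sigma,\omega]$ that switches batteries at price $\omega$. Add the following arcs:

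- from each $(\sigma,\cdot)$ to each $[\sigma,\omega]$, of length $C$;
- from $[\sigma,\omega]$ to $(\sigma',\omega)$ for each transition $(\sigma,\omega,\sigma')$, of length $C-\omega$;
- from each $(\sigma,\cdot)$ to $t$, of length $C+c$.

The initial levels are $(C,0)$ and the budget is $2Cc$.

A round of weight $\omega$ with $e+\omega\le c$ can be driven as
$$(C,e)\to(e,0)\to(e,C)\to(0,e+\omega)\to(C,e+\omega)$$
at cost $2C\omega$. A winning countdown strategy thus reaches levels $(C,c)$ exactly on budget, and then reaches $t$.

Conversely, consider a successful trip whose $j$th round has weight $\omega_j$ and total purchase $2C-\delta_j$, where $\delta_j\ge0$. Energy balance and the budget give
$$\sum_j(\omega_j-\delta_j)\ge c,\qquad \sum_j\omega_j(2C-\delta_j)\le2Cc .$$
Together these imply $\sum_j(2C-\omega_j)\delta_j\le0$. Hence all $\delta_j$ vanish and $\sum_j\omega_j=c$. A winning driver therefore wins the countdown game. □

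### 2.3. Extension to Three Sources

With three sources, prices are no longer needed. Let $C_1=C_2=C_3=1$ and $\{i,j,\ell\}=\{1,2,3\}$.

Our basic gadget is a *split that holds $j$*. Its entry node sells only source $\ell$ and has rational bases $b_i,b_j\in(0,1)$. A single arc of length $(1+b_i)/2$ leads to a diversion node without a station, with bases
$$b'_i=b_i/2,\qquad b'_j=b_j,\qquad b'_\ell=1/2 .$$
The deviations $u$ and $u'$ of the levels from the bases at these two nodes satisfy
$$u'_i+u'_j+u'_\ell=u_i+u_j,\qquad u'_j\le u_j. \tag{3}$$
Conversely, all sufficiently small deviations satisfying (3) describe a feasible move.

Every exit of the diversion node leads to a node selling a single source $m$, and has length $b'_m/2$. For small deviations this arc can be driven on source $m$, leaving the other two levels unchanged.

**Lemma 2.** *For rational $b_i,b_j\in(0,1)$ and rational $\lambda_i,\lambda_j>0$, there is an acyclic network whose entry $e$ sells only source $\ell$, such that $x\in W(e)$ implies*
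$$\lambda_iu_i+\lambda_ju_j\ge0,\qquad\text{where } u_i=x_i-b_i,\quad u_j=x_j-b_j .$$
*The converse holds when $|u_i|$ and $|u_j|$ are sufficiently small.*

*Proof.* Scale the weights to integers and use induction on their sum. For equal weights, take an arc of length $1+b_i+b_j$ to $t$.

Otherwise assume $\lambda_j>\lambda_i$, and use a split that holds $j$. Its two exits lead to the networks, given by induction, for
$$\lambda_iu'_i+\lambda_iu'_j\ge0\qquad\text{and}\qquad \lambda_iu'_\ell+(\lambda_j-\lambda_i)u'_j\ge0 .$$
Driving only lowers levels, so a winning move satisfies both inequalities. Their sum and (3) give the claim. For the converse, choose $u'_j=u_j$, $u'_i=-u_j$ and $u'_\ell=u_i+u_j$. □

**Lemma 3.** *Let $b_i,b_j\in(0,1)$ and $p>q>0$ be rational. Let $w\in\mathbb Q^3$ have nonzero entries with $w_j=-q$ and $w_i+w_\ell=p$. Let $v$ be a node selling a single source. There is a gadget with exit $v$, whose entry $e$ sells only source $\ell$, with the following properties. If $x_i=b_i+p\xi$ and $x_j=b_j-q\xi$, then*

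*(a) $x\in W_n(e)$ implies $b'+\xi w\in W_{n-1}(v)$;*

*(b) for sufficiently small $|\xi|$, $b'+\xi w\in W(v)$ implies $x\in W(e)$.*

*Proof.* Use a split that holds $j$, with one exit to $v$. For every pair $m,m'$ with $w_m>0>w_{m'}$, add an exit to the network of Lemma 2 for
$$u'_m/w_m+u'_{m'}/|w_{m'}|\ge0 .$$
Choosing $u'=\xi w$ proves (b).

For (a), take a winning move $u'$. The inequalities say that every ratio $u'_m/w_m$ with $w_m>0$ is at least every such ratio with $w_m<0$. A number $\tau$ between the two groups satisfies $u'\ge\tau w$ coordinatewise.

The linear form $\Lambda(z)=z_i+z_\ell+(p/q)z_j$ has positive coefficients and vanishes at $w$. By (3),
$$0\le\Lambda(u'-\tau w)=\Lambda(u')=(p-q)\xi+(p/q-1)u'_j\le0 .$$
Equality on the left gives $u'=\tau w$. Equality on the right gives $u'_j=-q\xi$. Hence $u'=\xi w$, and upward closure at $v$ proves (a). □

**Theorem 3.** *AP-3 is undecidable. This holds with equal ranges, positive lengths, and all numerical data bounded by an absolute constant. There is also a fixed vehicle and network for which the problem is undecidable given rational initial levels.*

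*Proof.* We realize the program of Lemma 1 while storing $\xi=|y|$. This loses nothing, since checks occur only with $y>0$.

Each line has one register node for each cyclic shift $(i,j,\ell)$ of $(1,2,3)$, called its orientation. The node sells only source $\ell$. A state there holds $y$ if
$$x_i=\tfrac12+3\xi,\qquad x_j=\tfrac12-\xi .$$

To multiply $\xi$ by $r$, the absolute value of a member of $R$, we apply Lemma 3 twice.

1. Take $(p,q)=(3,1)$, $w_i=3+r$ and $w_\ell=-r$, with an exit selling source $j$. There $x_i=\frac14+(3+r)\xi$ and $x_\ell=\frac12-r\xi$.
2. Interchange the roles of $j$ and $\ell$. Take $(p,q)=(3+r,r)$, $w_j=3r$ and $w_i=3-2r\ne0$, with an exit selling source $i$. There $x_j=\frac12+3r\xi$ and $x_\ell=\frac12-r\xi$.

The second exit is the register node of the next line with orientation $(j,\ell,i)$, and it stores $r\xi$.

Choices use arcs of length $\frac12$ between nodes of equal orientation, driven on source $\ell$. Accept is an arc of length 1 to $t$. A check is a diversion node with arcs of length $\frac12$ to two nodes. One sells $j$ and $\ell$ and has an arc of length $\frac52+3y_0$ to $t$. The other sells $i$ and $\ell$ and has an arc of length $\frac52-y_0$ to $t$. Both can be passed exactly when $\xi=y_0$.

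Lemma 3(a) and upward closure give (R1). There are finitely many gadget types, so one sufficiently small rational $y_0$ gives (R2) for all machines. The conclusion follows as in Theorem 1. □

### 2.4. coNP-Completeness of Arrival with Two Sources

For $U\subseteq X$, let $\mathrm{Pre}_d(U)$ be the set of levels from which $d$ miles can be driven so as to end in $U$. For a family $E=(E(v))_{v\in N}$, let $\Psi_v(E)$ consist of the levels that, after filling at $v$, lie in
$$\bigcup_{a=(v,v')}\mathrm{Pre}_{d_a}(E(v'))\qquad\text{or}\qquad\bigcap_{a=(v,v')}\mathrm{Pre}_{d_a}(E(v')),$$
according to whether $v$ is ordinary or a diversion node. Thus $W_{n+1}(v)=\Psi_v(W_n)$ for $v\ne t$. Call $E$ *closed* if $E(t)=X$ and $\Psi_v(E)\subseteq E(v)$ for all $v\ne t$. Then $W$ is the least closed family.

For $\alpha,\beta\ge0$ and $\gamma\ge\alpha+\beta$, define
$$Q(\alpha,\beta,\gamma)=\{x\in X:\ x_1\ge\alpha,\ x_2\ge\beta,\ |x|\ge\gamma\}.$$
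Writing $\bar\alpha=\max(\alpha,\alpha')$ and $\bar\beta=\max(\beta,\beta')$, we have
$$\begin{aligned}\mathrm{Pre}_d\,Q(\alpha,\beta,\gamma)&=Q(\alpha,\beta,\gamma+d),\\ Q(\alpha,\beta,\gamma)\cap Q(\alpha',\beta',\gamma')&=Q\big(\bar\alpha,\bar\beta,\max(\gamma,\gamma',\bar\alpha+\bar\beta)\big).\end{aligned} \tag{4}$$
The first identity holds because the $d$ miles can be taken from the energy in excess of $(\alpha,\beta)$.

The term $\bar\alpha+\bar\beta$ lets a diversion add two requirements. This leads to equations in $\min$, $\max$ and $+$, of the kind studied by Gawlitza and Seidl (2007). Rounding is a known cause of hardness for monotone fixed points (Bordeaux et al. 2011), and the next lemma shows that these three operations can round. Its proof combines repeated folding, in the spirit of Ben-Tal and Nemirovski (2001), with division by multiplication (Granlund and Montgomery 1994).

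**Lemma 4.** *Given positive integers $p,Y$ in binary, one can construct in polynomial time a circuit of $\min$, $\max$ and $+$ gates and integer constants that computes $\lfloor y/p\rfloor$ for all integers $0\le y\le Y$.*

*Proof.* Consider a pair of integers with maximum $H$ and minimum $L$. Replace it by
$$\big(\max(H-c,L),\ \min(L+c,H)\big).$$
This preserves the sum. If $H-L\le2c$, the new entries differ by at most $c$. Starting from $(y,0)$ and letting $c$ run down through the powers of two to 1, we obtain a pair whose minimum is $\lfloor y/2\rfloor$.

Now choose the least $h$ with $2^h>pY$, and let $m=\lceil2^h/p\rceil$. Since $0\le my/2^h-y/p<1/p$, we have $\lfloor my/2^h\rfloor=\lfloor y/p\rfloor$. Compute $my$ by doubling and adding, and then halve $h$ times. □

**Theorem 4.** *AP-2 is coNP-complete, even with equal ranges and positive lengths.*

*Proof.* Membership is proved in Theorem 5. For hardness we use the following NP-complete problem (Stockmeyer and Meyer 1973; Garey and Johnson 1979, problem AN2). Given residue classes $a_j \bmod p_j$ with $0\le a_j<p_j$, is there an integer in none of them?

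Let $B=\prod_jp_j$, and define
$$r_j(z)=p_j\left\lfloor\frac{z-a_j+p_j-1}{p_j}\right\rfloor+a_j-1,\qquad f(z)=\max\big(0,\min_j r_j(z)\big).$$
The number $r_j(z)+1$ is the first member of the $j$th class that is at least $z$. For an integer $1\le z\le B$, it follows that $f(z)=z-1$ if $z$ lies in some class, and $f(z)\ge z$ otherwise.

By Lemma 4, $f$ has a polynomial-size circuit on $\{0,\dots,B\}$. Choose $K$ of polynomial bit length exceeding the absolute value of every gate on these inputs. Let both ranges be $C=4K$.

For each gate $g$ and $i\in\{1,2\}$, create a node $g^i$ selling only source $3-i$. Its exits are as follows.

- *Constant $c$.* An arc of length $C+K+c$ leads to $t$.
- *Minimum or maximum of $g_1,g_2$.* Arcs of length $C$ lead to $g_1^{3-i}$ and $g_2^{3-i}$. The node is ordinary for a minimum and a diversion node for a maximum.
- *Sum of $g_1,g_2$.* An arc of length $C-K$ leads to a node selling only source $i$. From there an arc of length $C$ leads to a diversion node without a station, which has arcs of length 1 to $g_1^1$ and $g_2^2$.
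- *Input.* The node is ordinary. It has an arc of length $C+K+B$ to $t$ and an arc of length $C$ to the output node $f^{3-i}$.

The trip starts at the input node with $i=1$, with levels $(K,0)$.

For an integer $0\le z\le B$, define a family $E_z$ by $E_z(t)=X$ and
$$E_z(g^i)=\{x_i\ge K+g(z)\}.$$
For a sum gate, put $\theta_m=K+g_m(z)\in[1,2K)$ for $m=1,2$. Assign $Q(\theta_1,\theta_2,\theta_1+\theta_2)$ to its diversion node and $\{x_{3-i}\ge\theta_1+\theta_2\}$ to its intermediate station. By (4), $\Psi_v(E_z)=E_z(v)$ at every node $v\ne t$ except the input nodes. At an input node,
$$\Psi_v(E_z)=\{x_i\ge K+\min(B,f(z))\}.$$

If some $z\in\{1,\dots,B\}$ avoids all classes, then $E_z$ is closed and excludes the initial state. The answer is NO.

Otherwise, we show by downward induction on $z$ that $W$ contains $\{x_i\ge K+z\}$ at both input nodes. The direct arcs to $t$ give this for $z=B$. If it holds for some $z\ge1$, then going through the circuit in topological order gives $E_z\subseteq W$. Since $f(z)=z-1$, it holds for $z-1$. At $z=0$ we obtain the answer YES.

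Thus arrival can be guaranteed exactly when the classes cover all integers. □

## 3. Solution Techniques

We now solve AP-2 by a dynamic program with one number per station.

By (4) and induction, each $W_n(v)$ is a finite union of sets $Q$ with integer parameters. At a station, membership does not depend on the levels that are refilled. So at a station selling only source $3-i$, the set $W(v)$ is empty or has the form $\{x_i\ge\theta\}$ with $\theta\in\{0,\dots,C_i\}$. At a station selling both sources, it is empty or $X$. We call any assignment $T$ of such sets to the stations other than $t$ a *threshold family*. An empty set has threshold $\infty$.

### 3.1. Travel between Stations

Given $T$, let $E^T$ be the least family that equals $T$ at the stations, equals $X$ at $t$, and satisfies $E^T(v)=\Psi_v(E^T)$ elsewhere. For each station $v\ne t$, put $\Phi(T)(v)=\Psi_v(E^T)$. The map $\Phi$ is monotone.

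The following observation underlies Dijkstra's algorithm and its generalization by Knuth (1977).

**Lemma 5.** *Consider $L$ nonincreasing sequences. Suppose that whenever one of them drops to a value $y$ at step $n+1\ge2$, one of them dropped to a value at most $y$ at step $n$. Then none changes after step $L$.*

*Proof.* The steps with a drop form an initial segment. The least value $y_n$ reached by a drop at step $n$ is nondecreasing in $n$. A sequence that drops to $y_n$ at step $n$ therefore never drops again. □

**Lemma 6.** *$\Phi(T)$ is a threshold family. Both $\Phi(T)$ and a description of $E^T$ can be computed in polynomial time.*

*Proof.* Let $\Gamma$ be the grid of points whose $i$th coordinate is 0 or a finite threshold on $x_i$ in $T$. It has $O(|N|^2)$ points. We represent the $n$th approximation of $E^T(v)$ as
$$\bigcup_{g\in\Gamma}Q\big(g_1,g_2,\gamma_n(v,g)\big).$$
At $t$ and at stations, fix $\gamma_n(v,g)=|g|$ if $g$ belongs to the prescribed set, and $\infty$ otherwise. Elsewhere start from $\infty$ and put
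$$\gamma_{n+1}(v,g)=\max\Big\{|g|,\ \operatorname*{opt}_{a=(v,v')}\big(d_a+\min_{g'\in\Gamma,\ g'\le g}\gamma_n(v',g')\big)\Big\}. \tag{5}$$
Here opt is the minimum at ordinary nodes and the maximum at diversion nodes.

To verify (5), let $g$ be the largest grid point with $g\le x$. By (4), the arc $a$ can be driven from $x$ into the $n$th set at $v'$ exactly when $|x|$ is at least the term for $a$ in (5). Using a smaller grid point can only increase that term. So (5) represents the next approximation.

Suppose an entry drops to $y$ at step $n+1\ge2$. Then the term for some arc has fallen from above $y$ to at most $y$. As $d_a\ge0$, some entry dropped to at most $y$ at step $n$. By Lemma 5, the iteration stops after $O(|N|^3)$ steps.

Applying the right-hand side of (5) once at each station, and substituting the refilled levels, gives $\Phi(T)$ with integer thresholds. □

### 3.2. Threshold Algorithm

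**Theorem 5.** *AP-2 is in coNP and can be solved in time polynomial in the input length and $C_1+C_2$. Every YES instance has a winning strategy that drives an integer number of miles on each source on each arc. If every battery station also sells gasoline, the problem is polynomially solvable. In particular, AP-1 is polynomially solvable.*

*Proof.* If $\Phi(T)\subseteq T$, then $E^T$ is closed and contains $W$. Let $T^*$ be the restriction of $W$ to the stations. Minimality gives $E^{T^*}\subseteq W$. Hence $\Phi(T^*)\subseteq T^*$ and $E^{T^*}=W$.

The answer is therefore NO exactly when some threshold family satisfies
$$\Phi(T)\subseteq T\qquad\text{and}\qquad x^0\notin E^T(s).$$
By Lemma 6, this certificate can be checked in polynomial time.

Iterating $\Phi$ from the empty family gives an increasing sequence inside $T^*$. It stabilizes at $T^*$ after at most $|N|(\max(C_1,C_2)+1)$ changes. The assertion about integer miles holds because the move in the first identity of (4) can be chosen integral when the levels and parameters are integral.

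Finally, suppose every battery station sells gasoline. We work in phases. In each phase, the stations selling both sources have fixed sets: $X$ if marked, and empty otherwise. Initially none is marked. We iterate $\Phi$ on the gasoline-only stations, starting from empty sets.

Suppose no threshold drops to a value at most $y$ at step $n$. Then the families before and after that step agree on the strip $\{x_2\le y\}$. Neither driving nor buying gasoline raises $x_2$, so their images at gasoline-only stations agree on this strip as well. Thus no threshold drops to at most $y$ at step $n+1$. By Lemma 5, the phase takes $O(|N|)$ steps.

At the end of the phase, mark each station $v$ selling both sources for which $\Phi(T)(v)=X$. All families considered stay inside $T^*$. After at most $|N|+1$ phases nothing new is marked. Then $\Phi(T)\subseteq T$, so $T=T^*$. Taking $C_2=0$ with no battery stations covers AP-1. □

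## 4. Insights

Without diversions, integer purchases and mileages suffice in the problems considered here. Once the route and the switching stops are fixed, what remains is a network flow problem with integer data. With diversions, neither node duplication nor discretization gives a general exact method.

**Corollary 1.** *Consider the MCPP-D with nonnegative prices, or AP-3. There is no computable function $f$ such that every YES instance $I$ has a winning strategy using at most $f(I)$ arcs. Nor is there one such that every YES instance has a winning strategy whose purchases and mileages are multiples of $1/q$ for some integer $q\le f(I)$.*

*Proof.* The first bound would make the problem decidable by Proposition 1. The second would reduce it to finitely many games with finitely many states. Either contradicts Theorem 1 or Theorem 3. □

Theorems 4 and 5 also identify a feature of the infrastructure that matters for planning. The hardness of guaranteeing arrival for a PHEV requires battery stations that do not sell gasoline. The test networks of Arslan et al. (2015) offer gasoline at every node. On such networks, guaranteed arrival can be decided in polynomial time wherever the diversion nodes are placed.

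## 5. Conclusion

Under adversarial diversions, guaranteed arrival is polynomial for one source, coNP-complete for two and undecidable for three. A budget brings undecidability down to two sources when free stations are allowed. With positive prices and lengths, the budget problem is EXPTIME-hard and so has no polynomial algorithm.

Our lower bounds concern exact questions on directed networks. They do not rule out approximate minimization of cost, or efficient planning with a reserve of energy. The exact complexity for positive prices and the case of undirected networks are also left open.
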